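# Vanishing Search Frictions and Gender Gaps in Pre-Marital Investments

Claude

*Autonomous unpublished manuscript*

**Abstract.** I ask whether fast search eliminates gender gaps in a gender-neutral marriage market with births, exit, and investment in finitely many commonly ranked skills. Among concave transfer technologies that are null or strictly increasing, perfect transferability is the only one under which gaps vanish for all payoffs and all full-support cost distributions. Under every other one, nearly complete gaps survive in some economies. For non-transferable utility, I characterize the payoffs that guarantee a vanishing gap, among those that are strictly log-supermodular or weakly log-submodular (with two skills, this is no restriction). They must be strictly log-supermodular, and each spouse in a same-skill marriage must get at least the whole couple's payoff from marrying down. With two skills and fixed costs, I give conditions under which gaps vanish at low skill premia and survive at high ones.

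## 1 Introduction

Meeting potential partners has become much easier, and a large share of couples now meet online (Rosenfeld, Thomas and Hausen, 2019). Does a marriage market in which people meet very quickly give identical men and women the same incentive to acquire skills?

There is reason to expect so. Kuvalekar (2026) shows that a gender-neutral marriage market can produce a gender gap in skills, and that a rising skill premium can trigger it. His gap rests on three ingredients: submodular match payoffs, non-transferable utility (NTU), and search so slow that people marry the first person they meet. A woman who is sure to marry a skilled man gains little from investing. With fast search she must compete for him, and one would expect competition to restore her incentive.

I show that neither slow search nor submodularity is needed for a gender gap. Of the three ingredients, only the limit on transfers matters once search is fast.

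The framework has finitely many skills, and everyone prefers a more skilled spouse. Men and women are born at equal rates, draw investment costs from the same distribution, choose a skill, and search until they marry or exit. Couples bargain, using a transfer technology that may lose some or all of what is transferred. I study steady states as the meeting rate grows without bound. To set aside gaps that persist only because nobody holds some skill, I ask whether gaps vanish when costs have full support.

Proposition 1 treats NTU. Write $\phi(s,t)$ for the payoff of a person of skill $s$ whose spouse has skill $t$. Consider payoffs that are strictly log-supermodular or weakly log-submodular, as all two-skill payoffs are. Gaps vanish for every full-support cost distribution *if and only if* $\phi$ is strictly log-supermodular and

$$\phi(s,s)\ \ge\ \phi(s,t)+\phi(t,s)\qquad\text{for all } t<s. \tag{D}$$

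This is very demanding. If payoffs also rise with own skill, (D) requires the payoff from a same-skill marriage to more than double at each step of the skill ladder. Whenever (D) fails, an open set of cost distributions sustains a nearly complete gap at all high meeting rates.

Propositions 2 and 3 turn to concave, strictly increasing transfer technologies. With any of them and full-support costs, the limit is competitive: everyone marries and no pair can do better together. With perfect transfers, this eliminates the gap. With any other such technology, however small its losses, there are two-skill economies in which a nearly complete gap survives.

Proposition 4 returns to the skill premium, with two skills, NTU and a fixed cost distribution. Under explicit conditions on costs and payoffs, gaps vanish when the premium is low and survive when it is high. In Kuvalekar's own numerical household, there is an equilibrium at every high meeting rate in which all men and at most 40 percent of women invest.

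Section 2 reviews the literature and Section 3 presents the model. Section 4 contains the two characterizations, Section 5 studies the skill premium, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Literature

The closest paper is Kuvalekar (2026). It has two skills, uniform costs and NTU, and it replaces each married couple by clones. Its asymmetric equilibria are ones in which every meeting on the equilibrium path ends in marriage, and it shows that all-match equilibria are symmetric under supermodular payoffs. Earlier models of gender specialization from symmetric primitives include Francois (1998), Hadfield (1999), Engineer and Welling (1999), and Dekel and Pauzner (2011). Nosaka (2007) studies how competition for spouses interacts with specialization. Mailath, Samuelson and Shaked (2000) obtain unequal investment by identical groups in a frictional labor market. My question is which primitives rule out such outcomes as frictions disappear.

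A second literature studies investment before frictionless matching (Cole, Mailath and Postlewaite, 2001; Peters and Siow, 2002; Chiappori, Iyigun and Weiss, 2009; Nöldeke and Samuelson, 2015). The result for perfect transfers in Proposition 2 is what that literature leads one to expect. The new part is the converse in Proposition 3. Legros and Newman (2007) study sorting under imperfect transfers. With search frictions, Burdett and Coles (2001) study self-improvement under NTU, and Atakan, Richter and Tsur (2026) establish constrained efficiency under transferable utility.

The search stage follows Burdett and Coles (1997), Shimer and Smith (2000), and Smith (2006). Adachi (2003) and Lauermann and Nöldeke (2014) study the frictionless limit of NTU search with given types, and the latter show that it can be unstable. Here the sizes of the skill groups are chosen, and the limit can fail to be assortative even though everyone ranks partners alike.

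The proofs borrow several ideas. The fact that log-supermodularity makes higher types more selective is from Smith (2006). Comparing an outcome with its mirror image adapts the decomposition argument of Demange and Gale (1985). Waiting plays the role of a price, as in Galichon and Hsieh (2018). Existence follows from a standard fixed-point argument; see Manea (2017) for a related one.

## 3 Model

Time is continuous. A unit flow of men and a unit flow of women are born. Each newborn chooses a skill from $S=\{1,\dots,n\}$, where $n\ge2$. Skill $s$ costs $c_s$, with the normalization $c_1=0$. The vector $(c_2,\dots,c_n)$ is drawn from a distribution $F$ that has a density on $\mathbb R^{n-1}$ and is the same for both genders. I say that $F$ has *full support* if its density is positive everywhere.

Before transfers, a marriage between a man of skill $s$ and a woman of skill $t$ pays him $\phi(s,t)$ and her $\phi(t,s)$. Never marrying pays zero.

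**Assumption 1.** $\phi(s,t)$ is positive and strictly increasing in $t$.

Either spouse can give up $z\ge0$ units of utility to deliver $g(z)$ to the other.

**Assumption 2.** $g$ is continuous and concave, with $0\le g(z)\le z$. It is either identically zero (NTU) or strictly increasing.

Transfers are *perfect* if $g(z)=z$ for all $z$. The couple's feasible set $\mathcal F_{st}$ consists of all payoff pairs lying weakly below

$$\big(\phi(s,t)-z,\ \phi(t,s)+g(z)\big)\quad\text{or}\quad\big(\phi(s,t)+g(z),\ \phi(t,s)-z\big)$$

for some $z\ge0$. This set is closed and convex.

**Timing.** After investing, agents join the pool of singles. Each single meets a random single of the other gender at rate $\lambda$. The two observe each other's skills and may marry, in which case they leave for good. Singles also exit unmarried at rate $\delta>0$. The discount rate is $r\ge0$, and I write $R=r+\delta$. Both $r$ and $\delta$ are fixed throughout.

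### 3.1 Discussion of the model

The main departure from Kuvalekar (2026) is that births do not depend on who marries. With clones, a skill that is in demand is replenished as fast as it is taken, so it never becomes scarce. This makes no difference to the composition of the pool when all meetings end in marriage. It matters when search is fast, as Example 1 shows.

I place no restriction on who accepts whom, and I allow some agents never to marry. The payoff $\phi$ is the gain over remaining single, so its level matters. Any return to a skill that is earned regardless of marriage can be subtracted from its cost, which is why costs may be negative.

### 3.2 Equilibrium

Let $p_s$ and $q_s$ be the shares of newborn men and women who choose skill $s$. Let $m_s$ and $w_s$ be the masses of single men and women of that skill, and $u_s$ and $v_s$ their values. The two pools have a common size $N$. A woman meets men of skill $s$ at rate $x_s=\lambda m_s/N$, and a man meets women of skill $t$ at rate $y_t=\lambda w_t/N$.

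A meeting between a man of skill $s$ and a woman of skill $t$ ends in marriage with probability $a_{st}$, where

$$a_{st}=1\ \text{ if }(u_s,v_t)\in\operatorname{int}\mathcal F_{st},\qquad a_{st}=0\ \text{ if }(u_s,v_t)\notin\mathcal F_{st}. \tag{Accept}$$

Let $\alpha_{st}$ and $\beta_{st}$ be his and her gains from marrying. Under NTU, $\alpha_{st}=(\phi(s,t)-u_s)^+$ and $\beta_{st}=(\phi(t,s)-v_t)^+$. With transfers, they are the Nash bargaining gains over $(u_s,v_t)$ when that point is interior to $\mathcal F_{st}$, and zero otherwise. Values satisfy

$$Ru_s=\sum_t y_ta_{st}\alpha_{st},\qquad Rv_t=\sum_s x_sa_{st}\beta_{st}. \tag{Value}$$

The flow of marriages is $\mu_{st}=m_sy_ta_{st}=w_tx_sa_{st}$, and the pools are stationary when

$$p_s=\delta m_s+\sum_t\mu_{st},\qquad q_t=\delta w_t+\sum_s\mu_{st}. \tag{Flow}$$

A **steady state** satisfies these three conditions. Let $P_s(u)$ be the probability that $s$ maximizes $u_s-c_s$. An **equilibrium** is a steady state with $p=P(u)$ and $q=P(v)$. Equilibria exist for every $\lambda$ (Lemma 2).

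A **limit** is a limit point of $(p,q,m,w,\mu,u,v)$ along steady states with $\lambda\to\infty$. The **gender gap** is the total variation distance $\|p-q\|=\frac12\sum_s|p_s-q_s|$, which lies in $[0,1]$.

**Definition 1.** Given $(\phi,g,F)$, gaps *vanish* if the largest equilibrium gap tends to zero as $\lambda\to\infty$. Given $(\phi,g)$, a gap of size $\gamma>0$ *survives robustly* if there are a number $\lambda_0$ and a nonempty set of cost distributions, open in total variation, each of which has an equilibrium with gap at least $\gamma$ at every $\lambda\ge\lambda_0$.

Every such open set contains distributions with full support.

## 4 Analysis

When two skills $L<H$ are singled out, I write $\phi_{HL}$ for $\phi(H,L)$, and so on. I also write

$$\eta=\phi_{LH}-\phi_{LL},\qquad \zeta=\phi_{HH}-\phi_{HL}$$

for what a low-skilled and a high-skilled person gain from having the better spouse.

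### Non-transferable utility

Payoffs are *strictly log-supermodular* if $\phi(s,t')/\phi(s,t)$ is strictly increasing in $s$ whenever $t'>t$. They are *weakly log-submodular* if every such ratio is non-increasing in $s$.

**Proposition 1 (Non-transferable utility).** *Let $g\equiv0$.*

*(a) If (D) fails, a gap of every size $\gamma<1$ survives robustly.*

*(b) If the two highest skills satisfy $\phi_{HH}\phi_{LL}\le\phi_{HL}\phi_{LH}$, a gap of some positive size survives robustly. It does so in equilibria where the flow of marriages between two agents of the highest skill tends to zero.*

*(c) If $\phi$ is strictly log-supermodular and (D) holds, gaps vanish for every full-support cost distribution.*

*Hence, among payoffs that are strictly log-supermodular or weakly log-submodular, the conditions in (c) are necessary and sufficient for gaps to vanish under every full-support cost distribution.*

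Two separate forces keep a gap alive. The first is **exclusion**. Suppose nearly all men choose $H$ and nearly all women choose $L$. A low-skilled woman soon meets a high-skilled man, so she turns down low-skilled men. High-skilled men accept her because high-skilled women are too few to go around. A man who does not invest stays single, so his return to investing is about $\phi_{HL}$. A woman's return is about $\phi_{HH}-\phi_{LH}$. His return is the larger one exactly when (D) fails for this pair.

If every meeting ended in marriage, the man who does not invest would still get $\phi_{LL}$, and the same comparison would give submodularity. Fast search replaces $\phi_{LL}$ by zero. This is why part (a) covers many supermodular payoffs.

The second force is **congestion**. Suppose high skills are scarce on both sides. High-skilled agents marry at once, so the pool fills with low-skilled agents waiting for one of them. A high-skilled agent then meets many people, but meets another high-skilled agent only at a bounded rate. Under log-submodularity, that rate can be high enough for the low-skilled to wait and too low for the high-skilled to do so. If men invest more, low-skilled women have better prospects than low-skilled men, and this confirms men's stronger incentive. The limit is not the assortative matching of Becker (1973).

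Part (c) shows that gaps vanish once both forces are shut down. Its conditions hold, for instance, for $\phi(s,t)=2^{st}$.

### Transfers

A limit is *competitive* if $\mu$ has marginals $p$ and $q$, no point $(u_s,v_t)$ is interior to $\mathcal F_{st}$, and $(u_s,v_t)\in\mathcal F_{st}$ whenever $\mu_{st}>0$.

**Proposition 2 (Transfers make the limit competitive).** *Let $g$ be strictly increasing and let $F$ have full support. Every limit of equilibria is competitive. If it has a gender gap, then one gender has a strictly higher value than the other at every skill. If transfers are perfect, gaps vanish.*

With transfers, an agent who would otherwise wait pays to be accepted, so both exclusion and congestion disappear. The gap can nevertheless remain.

**Proposition 3 (Only perfect transfers guarantee a vanishing gap).** *Let $g$ be strictly increasing. Suppose there are two skills, $\phi_{HL}=\phi_{LH}$, and*

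$$\max\{g(\zeta),\,g(\eta)\}\ <\ \eta\ <\ g(\phi_{LL}). \tag{T}$$

*Then a gap of every size $\gamma<1$ survives robustly.*

*Consequently, a technology satisfying Assumption 2 makes gaps vanish for every $n$, every $\phi$ and every full-support $F$ if and only if transfers are perfect.*

For $g(z)=\theta z$ with $0<\theta<1$, condition (T) reads $\theta\zeta<\eta<\theta\phi_{LL}$. It holds for all submodular and additive payoffs, and for some supermodular ones, once $\phi_{LL}$ is large enough.

To see the logic, suppose again that most men choose $H$ and most women choose $L$. A man who departs from this pattern must compensate his wife, and he pays more than she receives. A woman who departs from it is compensated by her husband, and she receives less than he pays. The loss falls on whoever breaks the convention, so the two genders face different returns to skill. The difference shrinks as transfers become perfect, and the cost distributions that I construct become correspondingly concentrated.

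**Remark 1.** Propositions 1(a) and 3 do not rely on a particular choice of behavior at the search stage. Their proofs construct a neighborhood of skill distributions such that, for large $\lambda$, *every* steady state with skills in the neighborhood induces investments that lie in it again.

## 5 Skill Premia

The survival results above choose the cost distribution. I now hold it fixed and vary the payoffs. There are two skills, and $G$ denotes the distribution function of $c_H-c_L$.

**Proposition 4 (The skill premium and the frictionless limit).** *Let $g\equiv0$.*

1. *Suppose costs have full support and a density bounded by $\bar f$. If $\bar f\,\eta<1-G(\phi_{HH})$, gaps vanish.*

2. *Suppose costs have a finite mean. Fix $\phi_{LL}$, $\zeta>0$ and $b\ge0$, and let*
$$\phi_{HL}=\Phi,\qquad \phi_{HH}=\Phi+\zeta,\qquad \phi_{LH}=\Phi-b.$$
*Suppose that $G\big(b+\zeta/(1-\bar q)\big)<\bar q$ for some $\bar q\in(0,1)$. Then there is an $M$ such that, whenever $\Phi\ge M$ and $\lambda\ge M\Phi$, some equilibrium has $p_H\ge G(\Phi/2)$ and $q_H\le\bar q$. In it, no low-skilled man marries.*

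The condition in part 1 holds when all four payoffs are close to a fixed $\phi_{LL}$, that is, when the premium is low. Part 2 describes a high premium in a household that benefits greatly from its first skilled member and only modestly from its second. As $\Phi$ grows, the share of men who invest tends to one, while the share of women stays at or below $\bar q$.

**Example 1.** The Cobb–Douglas household in Kuvalekar (2026, Example 2) has the form in part 2 once mixed couples specialize fully. With high-skill wage $t_h$, it gives $\Phi=4.8\log t_h$, $\zeta\approx0.0814$ and $b=0.5$. Also $\phi_{LL}\approx3.41$, and costs are uniform on $[0.25,1.25]$. Take $t_h=5$, as he does. For every sufficiently large $\lambda$, there is an equilibrium in which all men and at most 40 percent of women invest (Appendix A.5).

With clones, the same numbers give no gap at large $\lambda$. The return to skill is at least about $b$, so about a quarter or more of each gender invests. High-skilled agents then reject low-skilled ones, the return exceeds every cost, and everyone invests. The gap survives here because the supply of skilled women can be depleted.

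## 6 Conclusion

Fast search does not by itself equalize the incentives of identical men and women. Among the technologies considered, only perfect transfers guarantee that it does for all payoffs and full-support costs. Under NTU, such a guarantee requires the very strong condition (D).

The survival results establish that asymmetric equilibria exist. They do not say that a society must coordinate on them. Proposition 1 also leaves one case open: three or more skills, with payoffs that satisfy (D) and are strictly log-supermodular at the top two skills but not everywhere.

## A Appendix: Proofs

### A.1 Preliminaries

A *restricted steady state* is defined like a steady state, except that some of the $a_{st}$ are fixed in advance and exempt from (Accept). The restriction may be empty. Every statement below about men has a counterpart for women.

Let $\bar u=2\max\phi$ and $U_{st}=u_s+\alpha_{st}$. Values are non-negative by (Value). If $\alpha_{st}>0$, then $U_{st}$ is a payoff in a marriage that gives the wife at least zero, so $U_{st}\le\bar u$. A positive $u_s$ requires some $\alpha_{st}>0$. Hence all $u_s$ and $U_{st}$ lie in $[0,\bar u]$.

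Multiplying (Value) by $m_s$ and using (Flow) gives two forms of one identity:

$$Rm_su_s=\sum_t\mu_{st}\alpha_{st},\qquad (p_s+rm_s)\,u_s=\sum_t\mu_{st}U_{st}. \tag{1}$$

Under NTU and (Accept), $U_{st}=\phi(s,t)$ whenever $\mu_{st}>0$.

The gains are continuous in $(u,v)$. With transfers, this is because the Nash solution is continuous and the gains tend to zero at the strictly decreasing frontier. The shares $P$ are continuous because ties have probability zero. Since $N\le1/\delta$, limits exist, and (1) and (Flow) hold in them. Gaps vanish if and only if every limit of equilibria has $p=q$.

In any limit,

$$m_s>0\text{ and }w_t>0\quad\Longrightarrow\quad u_s\ge\phi(s,t)\ \text{ or }\ v_t\ge\phi(t,s). \tag{2}$$

Indeed, $a_{st}=N\mu_{st}/(\lambda m_sw_t)\to0$, so $(u_s,v_t)$ is eventually not interior to $\mathcal F_{st}$.

**Lemma 1 (Substitution).** *Let $F$ have full support, $p=P(u)$, $q=P(v)$ and $d=u-v$. If $A$ is a nonempty proper subset of $S$ with $\min_Ad>\max_{S\setminus A}d$, then $p(A)>q(A)$.*

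*Proof.* Up to ties, a woman chooses from $A$ when $\max_A(v-c)-\max_{S\setminus A}(v-c)$ is positive. For a man with the same costs, this difference is larger by at least $e=\min_Ad-\max_{S\setminus A}d>0$. The costs for which her difference lies in $(-e,0)$ form a nonempty open set. ∎

**Lemma 2 (Existence).** *Fix $\lambda$, a restriction, and a nonempty compact convex set $K$ of pairs $(p,q)$. There is a restricted steady state in which $(p,q)$ is the Euclidean projection of $(P(u),P(v))$ on $K$.*

*Proof.* Take as variables $(p,q)\in K$, pool shares $\hat m,\hat w$ in the simplex, $a\in[0,1]^{n\times n}$, and $u,v\in[0,\bar u]^n$. Update them as follows.

- Replace $(p,q)$ by the projection of $(P(u),P(v))$ on $K$.
- Replace $\hat m$ by the normalization of $m_s=p_s/(\delta+\lambda\sum_t\hat w_ta_{st})$, and likewise $\hat w$.
- Replace $u_s$ by $\frac{\lambda}{R+\lambda}\sum_t\hat w_t(u_s+a_{st}\alpha_{st})\in[0,\bar u]$, and likewise $v_t$.
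- Let $a_{st}$ take its prescribed value if it is restricted, and any value allowed by (Accept) otherwise.

This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. There, both pools have size $1/(\delta+\lambda\sum_{s,t}\hat m_s\hat w_ta_{st})$, and (Value) and (Flow) hold. ∎

With no restriction and $K$ the set of all pairs, Lemma 2 gives an equilibrium.

**Lemma 3 (From unequal returns to a gap).** *Fix a restriction, two skills $L<H$, and a target $(p^0,q^0)$ supported on $\{L,H\}$ with $p_H^0>q_H^0$. Suppose that:*

*(i) all restricted steady states with $(p,q)$ near the target satisfy (Accept);*

*(ii) there are numbers $\underline c<\bar c$ such that every limit of restricted steady states with skill shares $(p^0,q^0)$ has $u_H-u_L>\bar c$ and $v_H-v_L<\underline c$.*

*Then a gap of every size below $p_H^0-q_H^0$ survives robustly.*

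*Proof.* Let $K$ be the set of pairs with $\|p-p^0\|\le\xi$ and $\|q-q^0\|\le\xi$. By compactness, for small $\xi$ and large $\lambda_0$, every restricted steady state with $(p,q)\in K$ and $\lambda\ge\lambda_0$ satisfies (Accept) and both inequalities in (ii).

Let $F^0$ be a distribution with a density that gives the following masses to three open sets of costs:

- mass $q_H^0$ to costs where $H$ is cheaper than every other skill by more than $\bar u$;
- mass $1-p_H^0$ to costs where the same is true of $L$;
- mass $p_H^0-q_H^0$ to costs where $c_H-c_L\in(\underline c,\bar c)$ and every other skill costs more than $\max\{c_L,c_H\}+\bar u$.

In each of the steady states just described, optimal choices under $F^0$ produce exactly $(p^0,q^0)$. So if $F$ is within $\xi$ of $F^0$ in total variation, then $(P(u),P(v))\in K$. The restricted steady state given by Lemma 2 is therefore an equilibrium. Its gap is at least $p_H^0-q_H^0-2\xi$, and $\xi$ can be arbitrarily small. ∎

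### A.2 Proof of Proposition 1

**Part (a).** Choose $L<H$ with $\phi_{HH}<\phi_{HL}+\phi_{LH}$. Use no restriction and the target

$$p_L^0=\epsilon,\quad p_H^0=1-\epsilon,\qquad q_H^0=\epsilon^2,\quad q_L^0=1-\epsilon^2. \tag{3}$$

Consider a limit with these shares. All other skills have zero pools and zero flows. The constants in $O(\epsilon)$ below depend only on $\phi$, $r$ and $\delta$.

I first show that $N=O(\epsilon)$. By (Flow), $m_L$ and $w_H$ are at most $\epsilon/\delta$. If $N>\epsilon/\delta$, then $m_H$ and $w_L$ are positive. Since $w_L>0$, (1) gives $v_L<\phi_{LH}$, and so (2) gives $u_H\ge\phi_{HL}$. Then $\alpha_{HL}=0$, and (1) yields $Rm_H\phi_{HL}\le\mu_{HH}\bar u\le\epsilon^2\bar u$. Hence $N=m_H+m_L=O(\epsilon)$.

It follows that $\mu_{HL}\ge p_H-\delta N-q_H=1-O(\epsilon)$. By (1),

$$u_H\ge\phi_{HL}-O(\epsilon),\qquad v_L\ge\phi_{LH}-O(\epsilon),\qquad v_H\le\phi_{HH}.$$

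For small $\epsilon$ we have $v_L>\phi_{LL}$, so $\mu_{LL}=0$. Then (1) gives $u_L\le\bar u\,q_H/p_L=\bar u\epsilon$. Therefore

$$u_H-u_L\ge\phi_{HL}-O(\epsilon),\qquad v_H-v_L\le\phi_{HH}-\phi_{LH}+O(\epsilon).$$

Lemma 3 applies for all small $\epsilon$, and $p_H^0-q_H^0\to1$ as $\epsilon\to0$.

**Part (b).** Let $H=n$ and $L=n-1$. The hypothesis says that $\zeta/\phi_{HL}\le\eta/\phi_{LL}$. Impose $a_{HH}=a_{HL}=a_{LH}=1$. Take the target $p_H^0=2\epsilon$ and $q_H^0=\epsilon$, with the remaining mass on $L$ and $\epsilon$ small.

*Condition (i).* Suppose $u_L>\phi_{LL}$. Then men of skill $L$ marry only women of skill $H$, and (1) gives $u_L\le\bar u\,q_H/p_L$. Near the target this is below $\phi_{LL}$, a contradiction. So $u_L\le\phi_{LL}$, and likewise $v_L\le\phi_{LL}$.

Now (Value) gives $R\phi_{LL}\ge Ru_L\ge y_H\eta$, and similarly for $x_H$. Thus

$$x_H,\ y_H\ \le\ R\phi_{LL}/\eta\ \le\ R\phi_{HL}/\zeta. \tag{4}$$

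If $u_H>\phi_{HL}$, then (Value) would give $Ru_H\le y_H\zeta\le R\phi_{HL}$, a contradiction. So $u_H\le\phi_{HL}$, and likewise $v_H\le\phi_{HL}$. The three restricted pairs are therefore feasible, and (Accept) holds.

By (4), $m_H$, $w_H$ and $\mu_{HH}=m_Hy_H$ tend to zero as $\lambda\to\infty$, uniformly near the target. This gives the claim about marriages at the top.

*Condition (ii).* In a limit with the target shares, (Flow) now gives $\mu_{HL}=2\epsilon$ and $\mu_{LH}=\epsilon$. Then (1) gives $u_H=v_H=\phi_{HL}$. Along the sequence $\mu_{HL}\le Nx_H$, so (4) implies $m_L=w_L=N>0$ in the limit.

By (1), $u_L$ is the average of $0$, $\phi_{LL}$ and $\phi_{LH}$ with weights $RN$, $\mu_{LL}$ and $\epsilon$. The value $v_L$ is the same average with the last weight raised to $2\epsilon$. So $u_L<v_L\le\phi_{LL}$, and (2) forces $v_L=\phi_{LL}$. This means $RN\phi_{LL}=2\epsilon\eta$, and hence

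$$(RN+\mu_{LL}+\epsilon)(\phi_{LL}-u_L)=\epsilon\eta.$$

The first factor equals $p_L+rN$, which is at most $R/\delta$. So women's return is $\phi_{HL}-\phi_{LL}$, and men's return exceeds it by at least $\epsilon\eta\delta/R$. Lemma 3 applies.

**Part (c).** Call skill $k$ *congested* in a limit if $u_k<\phi(k,k)$ and $v_k<\phi(k,k)$.

**Lemma 4.** *Let $g\equiv0$, and let $k$ be congested in a limit with $p_k,q_k>0$. Then $m_k=w_k=0$, and $u_k=\phi(k,t)$ and $v_k=\phi(k,s)$ for some $s,t<k$. Moreover, $\phi$ is not strictly log-supermodular.*

*Proof.* Eventually $a_{kk}=1$, with both gains bounded away from zero. By (Value), $x_k$ and $y_k$ stay bounded. Hence $m_k=w_k=0$ in the limit.

As $p_k>0$, some $t$ has $\mu_{kt}>0$ in the limit. By (1), $u_k=\phi(k,t)$, so $t<k$. Since $\mu_{kt}\le w_tx_k$ along the sequence, $w_t>0$ in the limit. In the same way, some $s<k$ has $\mu_{sk}>0$, $v_k=\phi(k,s)$ and $m_s>0$.

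Fix a steady state far along the sequence. It has $a_{kt}>0$, $a_{sk}>0$ and, as in (2), $a_{st}<1$. The last inequality implies $u_s\ge\phi(s,t)$ or $v_t\ge\phi(t,s)$. By symmetry, assume the former. Since $a_{kt}>0$, we also have $u_k\le\phi(k,t)$.

Let $J=\{j>t: a_{sj}>0\}$. For $j\in J$ we have $v_j\le\phi(j,s)<\phi(j,k)$ and $u_k<\phi(k,j)$, so $a_{kj}=1$. Applying (Value) to men of skills $k$ and $s$ gives

$$\sum_{j\in J}y_j\left(\frac{\phi(k,j)}{\phi(k,t)}-1\right)\ \le\ R\ \le\ \sum_{j\in J}y_j\left(\frac{\phi(s,j)}{\phi(s,t)}-1\right).$$

Since $R>0$, some $j\in J$ has $y_j>0$. As $k>s$, the display is incompatible with strict log-supermodularity. ∎

Now take a limit of equilibria under the hypotheses of (c). All shares are positive by full support, so no skill is congested.

Suppose $p\ne q$. Then $d=u-v$ is not constant. Exchanging the genders if necessary, assume $\min d<0$, and let $A$ be the set of skills at which $d$ is smallest. Lemma 1, applied to $S\setminus A$, gives $p(A)<q(A)$.

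Take $t\in A$ and any $s$ with $\mu_{st}>0$, so that $u_s\le\phi(s,t)$ and $v_t\le\phi(t,s)$. I claim that $s\in A$ and $v_t=\phi(t,s)$.

Since $u_t<v_t$ and $t$ is not congested, $v_t\ge\phi(t,t)$. Hence $s\ge t$, and the claim holds if $s=t$. If $s>t$, then $u_s<\phi(s,s)$. Since $s$ is not congested, $v_s\ge\phi(s,s)$. By (D),

$$d_s\ \le\ \phi(s,t)-\phi(s,s)\ \le\ -\phi(t,s)\ \le\ -v_t\ \le\ d_t.$$

As $d_t$ is minimal, all these inequalities are equalities, and the claim follows.

By the claim and (1), $Rw_tv_t=0$, so $w_t=0$ for every $t\in A$. Thus all women with skills in $A$ marry, and they marry men with skills in $A$. This gives $q(A)\le p(A)$, a contradiction.

The last statement of the proposition follows from (a)–(c), because weakly log-submodular payoffs satisfy the hypothesis of (b). ∎

### A.3 Proof of Proposition 2

**Lemma 5.** *Let $g$ be strictly increasing. There is a constant $C$, depending only on $\phi$, $g$, $r$ and $\delta$, such that every steady state with $\lambda\ge\delta$ and positive skill shares satisfies*

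$$N\le\frac C\lambda,\qquad \alpha_{st},\ \beta_{st}\ \le\ \frac{CN}{\max\{p_s,q_t\}}.$$

*Hence every limit with positive skill shares is competitive.*

*Proof.* Agreed transfers are at most $\max\phi$, because the payer receives at least zero. Let $\kappa\in(0,1]$ be the right derivative of $g$ at $\max\phi$. At the Nash solution, $\beta_{st}/\alpha_{st}$ is the absolute slope of a line supporting $\mathcal F_{st}$. Therefore $\kappa\alpha_{st}\le\beta_{st}\le\alpha_{st}/\kappa$. Positive gains imply $a_{st}=1$, so (Value) gives

$$x_s\beta_{st}\le R\bar u,\qquad y_t\alpha_{st}\le R\bar u. \tag{5}$$

By (Flow), $p_s\le(\delta+\lambda)m_s$, so $x_s\ge p_s/(2N)$. Likewise $y_t\ge q_t/(2N)$. Together with (5), this proves the bound on gains.

To bound $N$, choose $s$ and $t$ with $m_s,w_t\ge N/n$. If $a_{st}=1$, then $1\ge\mu_{st}\ge\lambda N/n^2$. Otherwise $u_s\ge\phi(s,t)$ or $v_t\ge\phi(t,s)$; assume the former. Since $x_s\ge\lambda/n$, (5) gives $\alpha_{sj}\le nR\bar u/(\kappa\lambda)$ for every $j$. Then (1) gives

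$$R\,\frac Nn\,\min\phi\ \le\ \frac{nR\bar u}{\kappa\lambda}.$$

In both cases $N\le C/\lambda$.

In a limit with positive shares, the pools are therefore empty and all gains are zero. So $\mu$ has marginals $p$ and $q$, and no $(u_s,v_t)$ is interior to $\mathcal F_{st}$. Pairs with $\mu_{st}>0$ are feasible because $\mathcal F_{st}$ is closed. ∎

Take a limit of equilibria. It is competitive by Lemma 5 and full support. Let $d=u-v$ and suppose $\mu_{st}>0$. Then $(u_s,v_t)\in\mathcal F_{st}$. Since $\mathcal F_{ts}$ is the mirror image of $\mathcal F_{st}$, the point $(v_s,u_t)$ is not interior to $\mathcal F_{st}$. The frontier is strictly decreasing, so $d_s>0$ implies $d_t>0$.

Hence the set $A=\{s:d_s>0\}$ satisfies $p(A)\le q(A)$. By Lemma 1, it is empty or equal to $S$. By symmetry, the same holds for $\{s:d_s<0\}$. If both are empty, then $p=q$. So a gap requires $d$ to be positive everywhere or negative everywhere.

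With perfect transfers, $\mu_{st}>0$ implies $u_s+v_t\le\phi(s,t)+\phi(t,s)\le v_s+u_t$, that is, $d_t\ge d_s$. The set $A$ of maximizers of $d$ then satisfies $p(A)\le q(A)$. By Lemma 1, $A=S$. So $d$ is constant and $p=q$. ∎

### A.4 Proof of Proposition 3

Write $\psi=\phi_{HL}=\phi_{LH}$ and $z=\eta+g^{-1}(\eta)$. By (T), $z$ is well defined and $\psi-z=\phi_{LL}-g^{-1}(\eta)>0$. The point $(\psi-z,\psi)$ lies on the frontier of $\mathcal F_{LL}$.

Use no restriction and the target (3). A limit with these shares is competitive by Lemma 5. It has $\mu_{HL}>0$ and $\mu_{LL}\ge\epsilon-\epsilon^2>0$. So $(u_H,v_L)$ and $(u_L,v_L)$ lie on the frontiers of $\mathcal F_{HL}$ and $\mathcal F_{LL}$, respectively.

**Step 1: $u_H$ and $v_L$ equal $\psi+O(\epsilon)$.** Since $\mu_{st}\le\min\{p_s,q_t\}$, Lemma 5 shows that $\mu_{st}\alpha_{st}$ and $\mu_{st}\beta_{st}$ are $O(\epsilon N)$ for every pair other than $(H,L)$, far enough along the sequence. Put $\hat m=m/N$ and $\hat w=w/N$. Dividing (1) by $RN$ gives

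$$\hat m_Lu_L=O(\epsilon),\qquad \hat w_Hv_H=O(\epsilon),\qquad \hat m_Hu_H-\hat w_Lv_L=\frac{\mu_{HL}(\alpha_{HL}-\beta_{HL})}{RN}+O(\epsilon). \tag{6}$$

Next, $u_H>v_L$ implies $\alpha_{HL}\le\beta_{HL}$. Otherwise the husband would have both the higher payoff and the higher gain. The set $\mathcal F_{HL}$ is symmetric and convex, so a small move toward the mirror image of the agreement would be feasible, and it would raise the Nash product.

Suppose $u_H>v_L$ in the limit. Then $v_L<\psi$, so $u_L\ge\psi-z>0$. Far along the sequence, the first part of (6) gives $\hat m_H=1-O(\epsilon)$. The last part then gives $u_H\le v_L+O(\epsilon)$.

Suppose instead $v_L>u_H$ in the limit. Then $u_H<\psi$, so $v_H\ge\phi_{HH}$ because $(u_H,v_H)$ is not interior to $\mathcal F_{HH}$. Hence $\hat w_L=1-O(\epsilon)$, and the same argument gives $v_L\le u_H+O(\epsilon)$.

Finally, $(u_H,v_L)$ and $(\psi,\psi)$ lie on the same decreasing frontier, so $\psi$ is between $u_H$ and $v_L$. This proves Step 1.

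**Step 2: the returns differ.** Let $o(1)$ denote terms that vanish as $\epsilon\to0$, uniformly over limits. By Step 1 and continuity of the frontier, $u_L=\psi-z+o(1)$. Thus

$$u_H-u_L=z+o(1).$$

High-skilled women marry, so $(u_H,v_H)\in\mathcal F_{HH}$ or $(u_L,v_H)\in\mathcal F_{LH}$. Therefore

$$v_H-v_L\le\max\{\zeta+g(\zeta),\ g(z)\}+o(1).$$

Since $g(\zeta)<\eta$, we have $\zeta<g^{-1}(\eta)$, and so $\zeta+g(\zeta)<z$. Since $g(\eta)<\eta\le z$ and $g$ is concave with $g(0)=0$, we also have $g(z)<z$. Lemma 3 applies for all small $\epsilon$, which proves the first statement.

**Step 3: the characterization.** Perfect transfers make gaps vanish by Proposition 2. NTU does not, by Proposition 1(a).

Let $g$ be strictly increasing and not perfect. By concavity, $\{z:g(z)=z\}$ is a bounded interval $[0,z_0]$, and $\sup g>z_0$. Choose $\eta\in(z_0,\sup g)$, set $\zeta=\eta$, and take $\phi_{LL}$ large enough that $g(\phi_{LL})>\eta$. The resulting payoffs, with $\phi_{HL}=\phi_{LH}$, satisfy (T). ∎

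### A.5 Proof of Proposition 4 and Example 1

**Part 1.** Suppose a limit of equilibria has a gap, say $p_H>q_H$. Then

$$0<p_H-q_H\le\bar f\,\big[(u_H-u_L)-(v_H-v_L)\big]. \tag{7}$$

I first show that $w_H=0$ and $u_H\le v_H$. If $H$ is congested, this follows from Lemma 4. Otherwise, one of $u_H$ and $v_H$ is at least $\phi_{HH}$. By (1), $u_H\ge\phi_{HH}$ would require $\mu_{HH}=p_H$, which is impossible because $p_H>q_H$. So $u_H<\phi_{HH}\le v_H$. Then (1) forces $\mu_{HH}=q_H$, and so $w_H=0$.

By (7), $v_L>u_L$. The lowest skill cannot be congested, by Lemma 4, so $\phi_{LL}\le v_L\le\phi_{LH}$. Since $w_H=0$, we also have $w_L\ge m_L$ and $\mu_{HL}-\mu_{LH}\le p_H-q_H$. Subtracting identity (1) for low-skilled men from that for low-skilled women gives

$$(Rm_L+\mu_{LL}+\mu_{LH})(v_L-u_L)\ \le\ (\mu_{HL}-\mu_{LH})(\phi_{LH}-v_L)\ \le\ (p_H-q_H)\,\eta.$$

The first factor is at least $p_L$. Combining this with (7) and $u_H\le v_H$ yields $p_L\le\bar f\eta$. But $p_L=1-G(u_H-u_L)\ge1-G(\phi_{HH})$, which contradicts the hypothesis.

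**Part 2.** Impose $a_{LL}=a_{LH}=0$, and let $K$ be the set where $p_H\ge G(\Phi/2)$ and $q_H\le\bar q$. Take the restricted steady state given by Lemma 2. It suffices to show that it satisfies (Accept) and that $(P(u),P(v))\in K$. Below, $o(1)$ refers to $\Phi\to\infty$ with $\lambda/\Phi\to\infty$.

We have $u_L=0$ and $m_L=p_L/\delta$. By (Value), $u_H$ and $v_H$ are below $\phi_{HH}$, and $v_L<\phi_{LH}$. In particular, $a_{HH}=1$.

If $u_H<\Phi$, then $a_{HL}=1$ and $m_H\le1/\lambda$. If $u_H\ge\Phi$, then (1) gives $Rm_H\Phi\le\bar q\zeta$. In either case,

$$RN\Phi\ \le\ \bar q\zeta+R\Phi\Big(\frac1\lambda+\frac{p_L}{\delta}\Big)\ =\ \bar q\zeta+o(1), \tag{8}$$

because a finite mean implies $\Phi\,[1-G(\Phi/2)]\to0$. There are three groups to check.

*High-skilled men.* By (1), $u_H\ge\Phi\,(p_H-\delta N)/(p_H+rN)$, which is eventually at least $\Phi/2$. So $P_H(u)\ge G(\Phi/2)$.

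*Low-skilled women.* By (1) and (8),

$$\phi_{LH}-v_L=\frac{Rw_L\phi_{LH}}{q_L+rw_L}\ \le\ \frac{\bar q\zeta}{1-\bar q}+o(1).$$

Eventually $v_L>\phi_{LL}$, so $a_{LL}=0$ satisfies (Accept). Also $v_H-v_L\le b+\zeta/(1-\bar q)+o(1)$, so eventually $P_H(v)\le\bar q$.

*High-skilled women.* By (Flow), $p_H-\delta N\le\mu_{HH}+\mu_{HL}\le Nx_H$. With (8), this gives $x_H\zeta\ge(1-o(1))R\Phi/\bar q$, which eventually exceeds $R\Phi$. Then

$$v_H=\frac{x_H(\Phi+\zeta)}{R+x_H}>\Phi,$$

so $a_{LH}=0$ satisfies (Accept). ∎

**Example 1.** Apply the proof of part 2 with $\bar q=0.4$, holding $\Phi\approx7.7253$ fixed and letting $\lambda\to\infty$. Here $G(\Phi/2)=1$, so $p_L=0$, and (8) gives $RN<0.0043$ for large $\lambda$. The three checks then give

$$u_H>0.99\,\Phi,\qquad v_L>7.1>\phi_{LL},\qquad x_H\zeta>18R>R\Phi.$$

Finally, $G(b+\zeta/0.6)\approx0.386<0.4$. So for every large $\lambda$ there is an equilibrium with $p_H=1$ and $q_H\le0.4$. ∎
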